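\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cred}{\mathrm{CRED}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Gain}{\mathrm{Gain}}

\title{The Credibility Trilemma on Polymatroids with Strictly Regular Priors:\\ Exact Boundary, Robustness and the Two-Agent Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lov\'en et al.\ showed that, on a polymatroid with a competitive prior profile, a static sealed-bid mechanism cannot be revenue-optimal, dominant-strategy incentive-compatible (DSIC) and credible at once. We sharpen this trilemma for deterministic, ex post individually rational mechanisms and independent, strictly regular priors (finite means, continuous positive densities, strictly increasing virtual values). For every polymatroid and any number of agents we prove a dichotomy. If the profile is not competitive, fixed quotas sold at monopoly prices have all three properties, which gives the converse they left open. If it is competitive, the three properties cannot even be approached: in every static DSIC mechanism, the revenue loss and the operator's gain from undetectable deviations add up to at least a positive constant of the instance. For two agents and divisible capacity we determine exactly the largest revenue of a static, DSIC, credible mechanism. It is attained by a clinching auction whose reserves also act as budgets, and it can exceed the revenue of posted prices. For two agents sharing one divisible unit, its worst-case ratio to the optimal revenue, over all independent finite-mean priors including irregular ones, is exactly $4/5$.
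\end{abstract}

\section{Introduction}\label{sec:intro}

The operator of a sealed-bid market sees every bid, while each agent sees only its own allocation and payment. The operator can therefore give different agents different accounts of the competition they faced. A mechanism is \emph{credible} if doing so never raises revenue~\cite{AL}. Lov\'en et al.~\cite{L} study markets in which the feasible allocations form a polymatroid. Their main theorem says that revenue optimality, DSIC and credibility are incompatible in a static sealed-bid format whenever the priors are \emph{competitive}, meaning roughly that two agents contest some capacity with positive probability.

That theorem concerns exactly optimal mechanisms. It leaves room for a credible DSIC mechanism that loses an arbitrarily small amount of revenue, and it makes no claim about non-competitive priors. Our central result (Theorem~\ref{thm:main}) settles both matters for deterministic, ex post individually rational mechanisms:

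\begin{quote}\emph{Fix a polymatroid and independent, strictly regular priors. If they are not competitive, selling each agent a fixed quota at its monopoly price is optimal, DSIC and credible. If they are competitive, there is an $\varepsilon>0$ such that every static DSIC mechanism either loses more than $\varepsilon$ of the optimal revenue or lets the operator gain more than $\varepsilon$ undetected.}\end{quote}

As a running example, let two agents with values uniform on $[0,1]$ share one divisible unit. Myerson's auction earns $0.4167$ and is not credible. The best posted prices are credible and earn $0.3906$. The best static, DSIC, credible mechanism turns out to earn $0.4057$. It charges the winner a fixed sum, and a stronger losing bid reduces the winner's quantity instead of raising its payment.

Akbarpour and Li~\cite{AL} proved the original trilemma for one indivisible item. Ferreira and Weinberg~\cite{FW} and Ganesh and Zhang~\cite{GZ} avoid it by using commitments and further rounds. We stay in the static sealed-bid model. Our contributions, all for deterministic, ex post individually rational mechanisms, are:
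\begin{enumerate}
\item \emph{(Exact and robust trilemma.)} For strictly regular priors on any polymatroid we prove the dichotomy above. It rests on an explicit inequality between the revenue loss and the operator's gain (Theorem~\ref{thm:main}).
\item \emph{(The two-agent optimum.)} For two agents with possibly different strictly regular priors and divisible capacity, we find a revenue-maximising static, DSIC, credible mechanism (Theorem~\ref{thm:two}). The loss is the non-modularity gap times an explicit constant of the priors.
\item \emph{(Size of the loss.)} The same constant yields a lower bound on the loss for any number of agents, when the supports start at zero and payments are non-negative (Corollary~\ref{cor:pair}). For two agents, one divisible unit and arbitrary independent finite-mean priors, the worst-case loss is exactly one fifth of the optimal revenue (Corollary~\ref{cor:ratio}).
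\end{enumerate}

Section~\ref{sec:bg} gives the background and Section~\ref{sec:results} the results, whose scope is summarised in Remark~\ref{rem:scope}. Section~\ref{sec:eval} evaluates the two-agent formula, Section~\ref{sec:disc} discusses related work and limitations, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:bg}

\subsection{Polymatroidal Markets and Optimal Revenue}

Let $E=\{1,\dots,n\}$ be the set of agents, with $n\ge2$. Let $f:2^E\to\mathbb R_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$. The feasible region is
\[
\X=\{x\in\mathbb R^E_{\ge0}: x(S)\le f(S)\text{ for all }S\subseteq E\}.
\]
An agent of value $v$ who receives $x_i$ and pays $p_i$ has utility $vx_i-p_i$. Values are independent. Agent $i$'s prior $F_i$ has support $T_i\subseteq[0,\infty)$, and we write $T=\prod_iT_i$ and $\bar F_i=1-F_i$. The notation $\Ex[Z;A]$ means $\Ex[Z\one_A]$.

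\paragraph{Priors.} We call $F_i$ \emph{strictly regular} if $T_i$ is an interval with endpoints $0\le a_i<\omega_i\le\infty$, the mean is finite, and $F_i$ has a density $F_i'$ that is continuous and positive on $(a_i,\omega_i)$, with a strictly increasing virtual value
\[
\varphi_i(v)=v-\bar F_i(v)/F_i'(v).
\]
All priors are strictly regular except in Corollary~\ref{cor:ratio}. Let $(\alpha_i,\beta_i)$ be the range of $\varphi_i$ on $(a_i,\omega_i)$. The revenue curve is
\[
R_i(v)=v\bar F_i(v)=\Ex[\varphi_i(b_i);\,b_i\ge v].
\]
It tends to $0$ at $\omega_i$, and we set $R_i(\omega_i)=0$. It is positive on $(a_i,\omega_i)$, so $\beta_i>0$. It is maximised on $T_i$ at the \emph{monopoly price} $m_i=\inf\{v:\varphi_i(v)>0\}>0$ and decreases beyond $m_i$.

\paragraph{Mechanisms.} A static sealed-bid mechanism is a measurable map $\M=(x,p):T\to\X\times\mathbb R^E$. We call it \emph{admissible} if it is DSIC and ex post individually rational, that is, $p_i(b)\le b_ix_i(b)$ always. Payments may be negative. By the characterisation of Myerson~\cite{M} and Archer and Tardos~\cite{AT}, $\M$ is admissible exactly when each $x_i$ is non-decreasing in $b_i$ and
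\begin{equation}\label{eq:pay}
p_i(b)=b_ix_i(b)-\int_{a_i}^{b_i}x_i(v,b_{-i})\,dv-\sigma_i(b_{-i}),\qquad\sigma_i\ge0.
\end{equation}
Then $p_i$ is non-decreasing in $b_i$, and the expected revenue is $\Rev(\M)=\Ex\sum_i(\varphi_ix_i-\sigma_i)$.

The optimal mechanism $\M^*=(x^*,p^*)$ has $\sigma=0$ and allocates greedily~\cite{Ed}. An agent with $\varphi_i\le0$ receives nothing. Any other agent receives $f(A\cup\{i\})-f(A)$, where $A$ is the set of agents with larger virtual value and ties are broken by index. Write $\OPT=\Rev(\M^*)$. For admissible $\M$,
\begin{equation}\label{eq:loss}
\Loss(\M):=\OPT-\Rev(\M)=\Ex\sum_i\varphi_i\,(x_i^*-x_i)+\Ex\sum_i\sigma_i,
\end{equation}
and the first sum is non-negative at every profile.

\subsection{The Known Trilemma}

For distinct $i,j\notin S$, the conditional non-modularity gap is
\[
\gamma_{ij|S}=f(S\cup\{i\})+f(S\cup\{j\})-f(S)-f(S\cup\{i,j\})\ge0,
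\]
and $\gamma_{ij}=\gamma_{ij|\emptyset}$. For strictly regular priors, Definition~5 of~\cite{L} takes the following form.

\begin{definition}[Competitive instance]
The pair $(f,F)$ is \emph{competitive} if there are $i,j,S$ with $\gamma_{ij|S}>0$ such that, with positive probability,
\begin{equation}\label{eq:comp}
\min_{k\in S}\varphi_k(b_k)>\varphi_i(b_i)>\varphi_j(b_j)>\max\Bigl\{0,\ \alpha_i,\ \max_{k\notin S\cup\{i,j\}}\varphi_k(b_k)\Bigr\}.
\end{equation}
An empty minimum is $+\infty$ and an empty maximum is $-\infty$.
\end{definition}

If every $a_k=0$, the instance is competitive exactly when $f$ is not modular~\cite[Remark~1]{L}. Theorem~1 of~\cite{L} states that on a competitive instance no revenue-optimal, DSIC, static sealed-bid mechanism is credible. Remark~4 there gives one non-competitive instance with a credible optimal mechanism and asks whether all non-competitive instances have one.

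\section{Credible Static Mechanisms on Polymatroids}\label{sec:results}

\subsection{Operator Model}

We use the deviations of~\cite{AL,L}.

\begin{definition}[Credibility and gain]
At a bid profile $b$, an outcome $(x',p')$ is \emph{safe} if $x'\in\X$ and, for each agent $k$, there is an \emph{explanation} $\hat b_{-k}\in T_{-k}$ with $(x'_k,p'_k)=(x_k,p_k)(b_k,\hat b_{-k})$. Different agents may have different explanations.

The mechanism is \emph{credible} if at every $b$ every safe outcome has $\sum_kp'_k\le\sum_kp_k(b)$. We write $\Gain(\M)$ for the supremum of the expected revenue increase over measurable choices of safe outcomes, and $\Cred$ for the supremum of $\Rev$ over credible admissible mechanisms.
\end{definition}

A credible mechanism has $\Gain=0$. In the terms of~\cite{L}, $\Gain(\M)\le\varepsilon$ means that $\M$ is $\varepsilon$-credible ex ante, and $\Gain$ is the numerator of the operator-side Cost of Non-Credibility.

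The deviation in~\cite{L} raises a payment and leaves the allocation unchanged. It need not be available in a mechanism whose allocation responds, however slightly, to every bid. The following deviation is always available.

\begin{lemma}[Raised profiles]\label{lem:raise}
Let $\M$ be DSIC, with arbitrary supports, and let $b\le b'$ coordinatewise in $T$. Giving each agent $k$ the outcome $(x_k,p_k)(b_k,b'_{-k})$ is safe at $b$. In particular, if $\M$ is credible, then
\[
\Pi_j(b):=\sum_{k\ne j}p_k(b)
\]
is non-increasing in $b_j$.
\end{lemma}

\begin{proof}
Agent $k$ has the explanation $b'_{-k}$. Monotonicity gives $x_k(b_k,b'_{-k})\le x_k(b')$ for every $k$. Since $x(b')\in\X$ and $\X$ is down-closed, the allocation is feasible. When $b'$ differs from $b$ only in coordinate $j$, agent $j$ keeps its honest outcome and revenue changes by $\Pi_j(b')-\Pi_j(b)$.
\end{proof}

\subsection{The Exact and Robust Trilemma}

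Two quantities of the instance enter the theorem. The first measures what the operator of $\M^*$ gains by overstating one bid. For $z\sim F_j$ independent of $b$, put
\[
G_j(\M)=\Ex\bigl[(\Pi_j(z,b_{-j})-\Pi_j(b))^+;\ b_j<z\bigr],\qquad G=\max_jG_j(\M^*).
\]
The second measures how often virtual values nearly tie. Put
\[
w_k=b_k+\frac{\bar F_k(b_k)}{F_k'(b_k)},\qquad
d_k=\min\Bigl\{|\varphi_k|,\ \min_{l\ne k}|\varphi_k-\varphi_l|\Bigr\},\qquad
\Omega(\lambda)=\sum_kf(\{k\})\,\Ex(w_k-\lambda d_k)^+ .
\]
We have $\Ex w_k\le2\Ex b_k<\infty$ and $d_k>0$ almost surely. Dominated convergence therefore gives $\Omega(\lambda)\to0$ as $\lambda\to\infty$.

A \emph{quota mechanism} fixes a vector $c\in\X$ and sells $c_i$ units at unit price $m_i$ to each agent with $b_i\ge m_i$.

\begin{theorem}[Exact and robust trilemma]\label{thm:main}
Let $f$ be any polymatroid rank function and let the priors be independent and strictly regular. For every admissible $\M$ and every $\lambda\ge1/2$,
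\begin{equation}\label{eq:main}
\Gain(\M)+2\lambda\,\Loss(\M)\ \ge\ G-\Omega(\lambda).
\end{equation}
Moreover, the following are equivalent:
\begin{enumerate}
\item[(a)] some admissible mechanism is revenue-optimal and credible;
\item[(b)] for every $\varepsilon>0$, some admissible mechanism has $\Loss\le\varepsilon$ and $\Gain\le\varepsilon$;
\item[(c)] $G=0$;
\item[(d)] $(f,F)$ is not competitive;
\item[(e)] some quota mechanism is revenue-optimal.
\end{enumerate}
In particular, $\Cred<\OPT$ on every competitive instance.
\end{theorem}

\begin{remark}[Scope]\label{rem:scope}
The theorem of~\cite{L} is the implication (a)$\Rightarrow$(d). It is stated for somewhat more general priors than ours, since it permits flats and jumps of the virtual values away from the contested bids. Admissible mechanisms include those of~\cite{L}, for which $\sigma=0$. Throughout, mechanisms are deterministic, DSIC is exact, and the operator may leave capacity unused but may not exceed it. Theorem~\ref{thm:two} uses fractional points of $\X$.
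\end{remark}

The proof needs to know that nearly optimal mechanisms charge nearly the optimal payments.

\begin{lemma}[Payment stability]\label{lem:stable}
For admissible $\M$ and $\lambda\ge1/2$,
\[
\Ex\sum_k|p_k-p_k^*|\le2\lambda\,\Loss(\M)+\Omega(\lambda).
\]
\end{lemma}

\begin{proof}
Write $\Delta_k=x_k^*-x_k$. Fix a profile whose virtual values are distinct and non-zero. Label the agents with positive virtual values $1,\dots,h$ in decreasing order. Put
\[
D_l=f(\{1,\dots,l\})-x(\{1,\dots,l\})\ge0,\qquad D_0=0,
\]
and let $g_l=\varphi_l-\varphi_{l+1}$ for $l<h$ and $g_h=\varphi_h$. Then $\Delta_l=D_l-D_{l-1}$ for $l\le h$, and summation by parts gives
\[
\sum_k\varphi_k\Delta_k=\sum_{l\le h}g_lD_l+\sum_{k>h}|\varphi_k|\,x_k .
\]
For $l\le h$ we have $d_l|\Delta_l|\le g_lD_l+g_{l-1}D_{l-1}$, where the last term is absent if $l=1$. For $k>h$ we have $d_k|\Delta_k|\le|\varphi_k|x_k$. Hence, almost surely,
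\begin{equation}\label{eq:sep}
\sum_kd_k|\Delta_k|\le2\sum_k\varphi_k\Delta_k .
\end{equation}
By~\eqref{eq:pay} and Tonelli's theorem, $\Ex|p_k-p_k^*|\le\Ex[w_k|\Delta_k|]+\Ex\sigma_k$. Since $|\Delta_k|\le f(\{k\})$,
\[
w_k|\Delta_k|\le\lambda d_k|\Delta_k|+f(\{k\})(w_k-\lambda d_k)^+ .
\]
Sum over $k$ and apply~\eqref{eq:sep}, \eqref{eq:loss} and $2\lambda\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1 (The inequality).} We may assume $\Loss(\M)<\infty$. Fix $j$ and $z\in T_j$. Let the operator apply Lemma~\ref{lem:raise} with $b'=(z,b_{-j})$ whenever $b_j<z$ and this raises revenue. Its expected gain is at most $\Gain(\M)$. Averaging over $z\sim F_j$ gives $G_j(\M)\le\Gain(\M)$.

Let $e=\sum_k|p_k-p_k^*|$. The map $t\mapsto t^+$ is $1$-Lipschitz, so
\[
G_j(\M^*)-G_j(\M)\le\Ex\bigl[e(z,b_{-j})+e(b);\ b_j<z\bigr]=\Ex\,e(b).
\]
The equality follows by exchanging $b_j$ and $z$ in the first term. Lemma~\ref{lem:stable} now gives~\eqref{eq:main}.

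Clearly (a) implies (b). If (b) holds, then~\eqref{eq:main} gives $G\le\Omega(\lambda)$ for every $\lambda\ge1/2$, and so (c) holds.

\textbf{Step 2 (Competition makes $G$ positive).} This step is the payment perturbation of~\cite[Lemma~1]{L}. Suppose that~\eqref{eq:comp} has positive probability and $\gamma_{ij|S}>0$. With positive probability we then also have $\varphi_j(b_j)<\varphi_j(z)<\varphi_i(b_i)$. On this event, replacing $b_j$ by $z$ leaves the greedy order and $x^*$ unchanged.

For $k\ne j$, the replacement can only lower the curve $v\mapsto x_k^*(v,b_{-k})$, by submodularity. By~\eqref{eq:pay}, it can therefore only raise $p_k^*$. For agent $i$ the curve falls by $\gamma_{ij|S}$ on the set
\[
\{v:\varphi_j(b_j)<\varphi_i(v)<\varphi_j(z)\}.
\]
This is a non-empty open interval below $b_i$, because $\varphi_j(b_j)>\alpha_i$ and $\varphi_i$ is continuous. Thus $p_i^*$ rises strictly and $G_j(\M^*)>0$. Hence (c) implies (d).

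\textbf{Step 3 (Without competition, quotas are optimal).} Assume (d). Fix $i$ and a level $t$ in the interval $J=(\max\{0,\alpha_i\},\beta_i)$. Call $A\subseteq E\setminus\{i\}$ \emph{attainable at $t$} if $\beta_k>t$ for all $k\in A$ and $\alpha_k<t$ for all $k\notin A\cup\{i\}$. The attainable sets are exactly those with
\[
\{k\ne i:\alpha_k\ge t\}\ \subseteq\ A\ \subseteq\ \{k\ne i:\beta_k>t\}.
\]
They form a non-empty family that is connected under adding or removing one element.

Suppose that $A$ and $A\cup\{j\}$ are both attainable, with $j\notin A$. For small $\eta>0$ the event
\[
\varphi_k>t+2\eta\ \ (k\in A),\qquad \varphi_i\in(t+\eta,t+2\eta),\qquad\varphi_j\in(t,t+\eta),\qquad\varphi_k<t\ \text{ for all other }k
\]
has positive probability. It implies~\eqref{eq:comp} with $S=A$, so (d) forces $\gamma_{ij|A}=0$. It follows that $f(A\cup\{i\})-f(A)$ takes a single value $c_i(t)$ on the sets attainable at $t$.

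Attainability is defined by strict inequalities, so a set attainable at $t$ is attainable at all nearby levels. Thus $c_i(t)$ is locally constant on the interval $J$, and equals a constant $c_i$.

Almost surely, if $\varphi_i(b_i)>0$, then $t=\varphi_i(b_i)$ lies in $J$ and the set of agents ahead of $i$ is attainable at $t$. Hence $x_i^*=c_i\one\{b_i\ge m_i\}$ almost surely. With positive probability all agents exceed their monopoly prices, so $c\in\X$. The quota mechanism with vector $c$ has $\sigma=0$, and its loss is zero by~\eqref{eq:loss}. This proves (e).

Finally, a quota mechanism is admissible, and each agent's outcome depends only on its own bid. The honest outcome is then the only safe one, so (e) implies (a).
\end{proof}

\subsection{The Optimal Credible Mechanism for Two Agents}\label{sec:two}

Let $E=\{1,2\}$, and write $j$ for the agent other than $i$. Put $\gamma=\gamma_{12}$ and $c_i=f(E)-f(\{j\})$. Then
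\[
f(\{i\})=c_i+\gamma,\qquad f(E)=c_1+c_2+\gamma .
\]
So agent $i$ has $c_i$ uncontested units, and $\gamma$ units are shared.

For $v\in T_i$ with $v\ge m_i$, define
\[
\psi_i(v)=\frac{2v-\varphi_i(v)}{v^2}=\frac1v+\frac{\bar F_i(v)}{v^2F_i'(v)}.
\]
At an endpoint of $T_i$ in this range we use the limit of $\varphi_i$, which is finite because $0\le\varphi_i(v)\le v$ there. The function $\psi_i$ is the procurement virtual cost of $1/v$, the quantity that the agent requires in return for one unit of money. Differentiation shows that
\begin{equation}\label{eq:psi}
\int_v^{\omega_i}\psi_i\,dF_i=\bar F_i(v)/v .
\end{equation}
The function $\psi_i$ is positive, continuous and strictly decreasing. Indeed, for interior points $v<v'$,
\[
\psi_i(v')\le\frac2{v'}-\frac{\varphi_i(v)}{v'^2}<\psi_i(v),
\]
because $z\mapsto2/z-\varphi_i(v)/z^2$ is strictly decreasing for $z>\varphi_i(v)$.

For reserves $r_i\in[m_i,\omega_i)$, put
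\begin{align*}
\Phi(r)&=r_1r_2\,\Ex\bigl[\min\{\psi_1(b_1),\psi_2(b_2)\};\ b_1\ge r_1,\ b_2\ge r_2\bigr],\\
W(r)&=R_1(r_1)+R_2(r_2)-\Phi(r),\qquad V=\max_rW(r).
\end{align*}
By~\eqref{eq:psi}, $0\le\Phi(r)\le\min\{R_1(r_1),R_2(r_2)\}$. Hence $\Phi$ extends continuously by $0$ to $r_i=\omega_i$, and $W$ is continuous on the compact set $[m_1,\omega_1]\times[m_2,\omega_2]$. Replacing $r_i=\omega_i$ by $m_i$ does not decrease $W$. So the maximum $V$ is attained, and it also bounds $W$ on this larger set.

\begin{definition}[Reserve-budget auction]\label{def:auction}
This auction sells one divisible unit with reserves $r_i\in[m_i,\omega_i)$. The \emph{score} of a bid $v\ge r_i$ is $\theta_i(v)=1/\psi_i(v)$. For $\tau\ge0$, let $t_i(\tau)$ be the bid of agent $i$ with score $\tau$. Set $t_i(\tau)=r_i$ if $\tau$ is below all its scores, and $t_i(\tau)=\omega_i$ if $\tau$ is above them all. The latter requires $\omega_i<\infty$, since $\theta_i(v)\ge v/2$. Put
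\[
q_i(\tau)=r_i/t_i(\tau),\qquad y_i(\tau)=-\int_0^\tau q_i\,dq_j .
\]
Agent $i$ \emph{enters} if $b_i\ge r_i$. The outcome is as follows.
\begin{itemize}
\item An agent that does not enter receives nothing and pays nothing.
\item A sole entrant $i$ receives the unit and pays $r_i$.
\item If both enter, the higher score wins. Ties go to the higher bid, and then to agent~$1$. Let $i$ be the winner and $\tau=\theta_j(b_j)$. The winner receives $1-y_j(\tau)$ and pays $r_i$. The loser receives $y_j(\tau)$ and pays $r_j(1-q_i(\tau))$.
\end{itemize}
\end{definition}

\begin{theorem}[Two-agent optimum]\label{thm:two}
For two agents with independent, strictly regular priors and divisible capacity,
\[
\Cred=c_1R_1(m_1)+c_2R_2(m_2)+\gamma V .
\]
This revenue is attained by offering agent $i$ its $c_i$ uncontested units at unit price $m_i$ and selling the shared units by the reserve-budget auction, scaled by $\gamma$, with reserves that maximise $W$. Consequently,
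\[
\OPT-\Cred=\gamma\,\Lambda(F_1,F_2),\qquad\text{where }\ \Lambda(F_1,F_2)=\Ex\max\{0,\varphi_1,\varphi_2\}-V .
\]
\end{theorem}

\paragraph{Worked example.} Suppose that the priors are identical and $r_1=r_2=r$. If both agents enter and the lower bid is $t$, the loser receives $\frac12(1-r^2/t^2)$ and pays $r(1-r/t)$. The winner receives the rest and pays $r$. This is the outcome of the adaptive clinching auction of Dobzinski, Lavi and Nisan~\cite{DLN} with budgets $r$, although our agents have no budgets. Overstating $t$ gains the operator nothing, because the winner's payment is fixed. Swapping the two roles is infeasible, because a higher bidder that loses is owed a larger share.

\medskip
We first verify the auction, and then prove the matching upper bound in two lemmas.

\begin{lemma}[Attainment]\label{lem:attain}
For any reserves $r$, the mechanism described in Theorem~\ref{thm:two} is admissible and credible. It earns $c_1R_1(m_1)+c_2R_2(m_2)+\gamma W(r)$.
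\end{lemma}

\begin{proof}
Each $q_i$ is continuous, positive and non-increasing, with $q_i(0)=1$. So $y_i$ is non-decreasing, and
\begin{equation}\label{eq:clock}
y_1+y_2=1-q_1q_2,\qquad \int_0^\tau t_i\,dy_i=r_i(1-q_j(\tau)),\qquad t_iq_1q_2=r_iq_j .
\end{equation}
In particular the shares lie in $[0,1]$, and the combined allocation lies in $\X$.

\emph{(i) Admissibility.} The uncontested units are sold at posted prices, as is the shared unit when the rival does not enter. So suppose that $j$ enters with score $\tau_j$, and let $i$ have value $v$. By~\eqref{eq:clock}, losing with score $\tau\le\tau_j$ gives $i$ utility $\int_0^\tau(v-t_i)\,dy_i$. Not entering corresponds to $\tau=0$. Winning gives
\[
\int_0^{\tau_j}(v-t_i)\,dy_i+\bigl(v-t_i(\tau_j)\bigr)\,q_1(\tau_j)q_2(\tau_j).
\]
If $v<r_i$, then $v-t_i<0$ everywhere and not entering is optimal. Otherwise $v-t_i$ is non-negative up to $\theta_i(v)$ and non-positive afterwards. In both cases the truthful bid is optimal and gives non-negative utility.

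\emph{(ii) Credibility.} The case $\gamma=0$ is trivial. If some agent does not enter, each agent already pays the most that its own bid permits. So let both enter, with winner $i$ and scores $\tau_i\ge\tau_j$. Since $r_k\ge m_k$, both agents buy their uncontested units under every explanation. In a safe outcome the two shares must therefore sum to at most $1$.

Agent $i$ has at most one losing outcome, with share $y_i(\tau_i)$ and payment at most $r_i$. Each of its winning outcomes, including that of a sole entrant, has payment $r_i$ and share at least $1-y_j(\tau_i)$. The same holds for $j$ with the indices exchanged. There are three cases.
\begin{itemize}
\item If $j$ is given its losing outcome, its payment is unchanged and $i$ pays at most $r_i$. Revenue does not rise.
\item If both are given winning outcomes, the shares sum to at least $2-y_j(\tau_i)-y_i(\tau_j)\ge1+q_1(\tau_i)q_2(\tau_i)>1$. This is infeasible.
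\item Suppose that $j$ is told it won and $i$ is told it lost. The shares sum to at least $1+y_i(\tau_i)-y_i(\tau_j)$. The explanation given to $i$ is a bid of $j$ with score at least $\tau_i$. If $\tau_i>\tau_j$, then $t_j$ is therefore strictly increasing on $[\tau_j,\tau_i]$, so $y_i(\tau_i)>y_i(\tau_j)$ and the outcome is infeasible. If $\tau_i=\tau_j$, the auction's revenue changes from $r_1+r_2-r_1r_2/b_i$ to $r_1+r_2-r_1r_2/b_j$. This is no increase, because the tie rule gives $b_i\ge b_j$.
\end{itemize}

\emph{(iii) Revenue.} The auction collects $r_k$ for each entrant $k$, less $r_1r_2/t_i(\tau_j)$ when both enter and $i$ wins. Given $b_j\ge r_j$, agent $i$ enters and wins exactly when $b_i>t_i(\tau_j)$, up to a null set. By~\eqref{eq:psi}, the quantities $1/t_i(\tau_j)$ and $\psi_i(b_i)$ have the same integral over this event. The winner is the agent with the smaller $\psi$, so the expected deduction is $\Phi(r)$.
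\end{proof}

For a measurable function $P\ge0$ of agent $i$'s bid, define
\[
(\T_iP)(v)=\frac{P(v)}v+\int_{m_i}^v\frac{P(z)}{z^2}\,dz=\int_{m_i}^\infty\frac{P(\min\{z,v\})}{z^2}\,dz\qquad(v\ge m_i).
\]
This operator recovers an allocation rule from its payments. On functions of both bids it acts in coordinate $i$. Let $Q=(m_1,\omega_1)\times(m_2,\omega_2)$. The next lemma supplies a shadow price for the capacity constraint at each profile in $Q$.

\begin{lemma}[Dual certificate]\label{lem:dual}
The function $\mu=\partial_1\partial_2\Phi$ is non-negative on $Q$, and:
\begin{enumerate}
\item[(i)] $\int_{\{b\in Q:\,b_1>r_1,\,b_2>r_2\}}\mu\,db=\Phi(r)$ for all $r\in[m_1,\omega_1]\times[m_2,\omega_2]$;
\item[(ii)] $\int_Q(\T_i\ell)\,\mu\,db\le\Ex[\ell;Q]$ for $i=1,2$ and every measurable $\ell\ge0$ on $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Phi(v,s)=vs\,I(v,s)$. On $Q$ we have
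\begin{align*}
\partial_1I&=-F_1'(v)\int_s^{\omega_2}\min\{\psi_1(v),\psi_2\}\,dF_2,\\
\partial_1\partial_2I&=\min\{\psi_1(v),\psi_2(s)\}\,F_1'(v)F_2'(s),
\end{align*}
and the symmetric formula for $\partial_2I$. All of these are continuous, so $\mu$ exists and is continuous.

\emph{Non-negativity and (i).} We have $\min\{\psi_1,\psi_2\}=\int_0^\infty\one\{\psi_1>u\}\one\{\psi_2>u\}\,du$. By independence,
\[
\Phi(r)=\int_0^\infty A_1^u(r_1)A_2^u(r_2)\,du,\qquad A_i^u(v)=v\Pr[b_i\ge v,\ \psi_i(b_i)>u].
\]
Let $\pi=\Pr[b_i\ge m_i,\ \psi_i(b_i)\le u]$. Because $\psi_i$ is decreasing,
\[
A_i^u(v)=v\bigl(\bar F_i(v)-\pi\bigr)^+=R_i(v)\bigl(1-\pi/\bar F_i(v)\bigr)^+ .
\]
On $[m_i,\omega_i)$ this is a product of non-negative, non-increasing functions. So the mixed difference of $\Phi$ over every rectangle is non-negative, which gives $\mu\ge0$. Since $\Phi$ is continuous and vanishes when $r_1=\omega_1$ or $r_2=\omega_2$, integration over rectangles gives (i).

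\emph{Part (ii).} By symmetry take $i=1$. For fixed $s$, the quantity $|\partial_2\Phi(v,s)|$ is at most a constant times $R_1(v)$, so it tends to $0$ as $v\to\omega_1$. Hence $\int_v^{\omega_1}\mu(z,s)\,dz=-\partial_2\Phi(v,s)$. By Tonelli's theorem, $\int_Q(\T_1\ell)\mu=\int_Q\ell K$, where
\begin{align*}
K(v,s)&=\frac{\partial_1\partial_2\Phi}{v}-\frac{\partial_2\Phi}{v^2}=\partial_1\partial_2(sI)\\
&=F_1'(v)\Bigl[sF_2'(s)\min\{\psi_1(v),\psi_2(s)\}-\int_s^{\omega_2}\min\{\psi_1(v),\psi_2\}\,dF_2\Bigr].
\end{align*}
Let $\kappa=\min\{1,\psi_1(v)/\psi_2(s)\}$. Since $\psi_2$ is decreasing, $\min\{\psi_1(v),\psi_2(s')\}\ge\kappa\psi_2(s')$ for all $s'\ge s$, with equality at $s'=s$. By~\eqref{eq:psi} and the definition of $\psi_2$,
\[
K(v,s)\le\kappa F_1'(v)\bigl[sF_2'(s)\psi_2(s)-\bar F_2(s)/s\bigr]=\kappa F_1'(v)F_2'(s)\le F_1'(v)F_2'(s).\qedhere
\]
\end{proof}

\begin{lemma}[Capped payments]\label{lem:cap}
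Let $(x,p)$ be an admissible two-agent mechanism. Suppose that for each $i$ there is an admissible one-agent mechanism $(\bar x_i,\bar p_i)$ on $T_i$ with $\bar x_i\le f(\{i\})$ and $p_i(b)\le\bar p_i(b_i)$ for all $b$. Then the revenue of $(x,p)$ is at most $c_1R_1(m_1)+c_2R_2(m_2)+\gamma V$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (Removing subsidies and low prices).} Consider any admissible one-agent rule $(x,p)$ for agent $i$, and drop the index. The utility $u(v)=vx(v)-p(v)$ is non-negative and Lipschitz, and $(u/v)'=p/v^2$ almost everywhere. If $v'\le v$ and $p(v')>0$, then $v'>0$ and
\[
x(v)=\frac{p(v)}v+\frac{u(v)}v\ge\frac{p(v)}v+\int_{v'}^v\frac{p(z)}{z^2}\,dz .
\]
Take the supremum over such $v'$. Since $p$ is non-decreasing, we obtain
\begin{equation}\label{eq:plus}
x(v)\ge\frac{p^+(v)}v+\int_a^v\frac{p^+(z)}{z^2}\,dz\qquad(v>0).
\end{equation}
This also holds, trivially, when $p(v)\le0$. For $v\ge m$ define
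\[
P(v)=p^+(v)+m\int_a^m\frac{p^+(z)}{z^2}\,dz .
\]
The function $P$ is non-negative and non-decreasing, and the map $p\mapsto P$ preserves pointwise order. Direct computation shows that $(\T P)(v)$ is the right side of~\eqref{eq:plus}, so $\T P\le x$. Furthermore,
\[
\Ex[P;\,b\ge m]-\Ex\,p^+=\int_a^mp^+(z)\Bigl(\frac{R(m)}{z^2}-F'(z)\Bigr)dz\ge0 .
\]
To see the inequality, write $p^+$ as a non-negative mixture of indicators of intervals $(t,m]$, up to a null set. The integral of the bracket over such an interval is $(R(m)-R(t))/t\ge0$.

Apply this map to each $p_i(\cdot,b_j)$ and to $\bar p_i$, obtaining $P_i(b)$ and $\bar P_i(b_i)$. Put
\[
\ell_i=\bar P_i-P_i\ge0,\qquad \bar X_i=\T_i\bar P_i .
\]
The function $\bar X_i$ is non-decreasing, with values in $[0,c_i+\gamma]$. The revenue satisfies
\begin{equation}\label{eq:rev}
\Rev\le\sum_i\Ex[\bar P_i;\,b_i\ge m_i]-\Ex[\ell_1+\ell_2;Q].
\end{equation}
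On $Q$, feasibility gives $\T_1P_1+\T_2P_2\le f(E)$. Since $\T_i\ell_i\ge0$, it follows that
\begin{equation}\label{eq:excess}
\T_1\ell_1+\T_2\ell_2\ge\bigl(\bar X_1+\bar X_2-f(E)\bigr)^+\qquad\text{on }Q .
\end{equation}

\textbf{Step 2 (Reading the caps as unit prices).} For $0<y<c_i+\gamma$ let
\[
\rho_i(y)=\inf\{v\in[m_i,\omega_i):\bar X_i(v)>y\},
\]
with $\rho_i(y)=\omega_i$ if the set is empty. The function $v\int_{m_i}^v\bar P_i(z)z^{-2}\,dz$ has derivative $\bar X_i$ almost everywhere, so $\bar P_i(v)=v\bar X_i(v)-\int_{m_i}^v\bar X_i$. Therefore
\begin{equation}\label{eq:menu}
\Ex[\bar P_i;\,b_i\ge m_i]=\Ex[\varphi_i\bar X_i;\,b_i\ge m_i]=\int_0^{c_i+\gamma}R_i(\rho_i(y))\,dy .
\end{equation}

\textbf{Step 3 (Pairing the shared units).} We pair the two agents' prices in opposite orders. For $0<y<\gamma$ put
\[
r(y)=\bigl(\rho_1(c_1+y),\ \rho_2(c_2+\gamma-y)\bigr).
\]
If $b\in Q$ exceeds $r(y)$ in both coordinates, then
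\[
c_2+\gamma-\bar X_2(b_2)<y<\bar X_1(b_1)-c_1 .
\]
For fixed $b$, the set of such $y$ thus has measure at most $(\bar X_1+\bar X_2-f(E))^+$. Applying Lemma~\ref{lem:dual}(i), then~\eqref{eq:excess} and Lemma~\ref{lem:dual}(ii), we get
\[
\int_0^\gamma\Phi(r(y))\,dy\le\int_Q\bigl(\bar X_1+\bar X_2-f(E)\bigr)^+\mu\,db\le\Ex[\ell_1+\ell_2;Q].
\]
Substitute this and~\eqref{eq:menu} into~\eqref{eq:rev}:
\[
\Rev\le\sum_i\int_0^{c_i}R_i(\rho_i(y))\,dy+\int_0^\gamma W(r(y))\,dy\le c_1R_1(m_1)+c_2R_2(m_2)+\gamma V .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
With two agents $\Pi_j=p_i$. By Lemma~\ref{lem:raise}, a credible admissible mechanism satisfies $p_i(b_i,b_j)\le p_i(b_i,a_j)$. So Lemma~\ref{lem:cap} applies with $(\bar x_i,\bar p_i)=(x_i,p_i)(\cdot,a_j)$, and Lemma~\ref{lem:attain} shows that its bound is attained. The formula for the loss follows from
\[
\OPT=c_1R_1(m_1)+c_2R_2(m_2)+\gamma\,\Ex\max\{0,\varphi_1,\varphi_2\}.\qedhere
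\]
\end{proof}

\subsection{The Revenue Cost of Credibility}

The constant $\Lambda$ also gives a bound in larger markets.

\begin{corollary}[Pairwise bound for $n$ agents]\label{cor:pair}
Let the priors be strictly regular with every $a_k=0$. On any polymatroid, every credible admissible $\M$ with non-negative payments satisfies, for all $i\ne j$,
\[
\Loss(\M)\ge\gamma_{ij}\,\Lambda(F_i,F_j)\prod_{k\ne i,j}F_k(m_k).
\]
The bound is positive whenever $\gamma_{ij}>0$, and it is attained when $n=2$.
\end{corollary}

\begin{proof}
An agent bidding $0$ pays exactly $0$, so $\sigma=0$. Apply Lemma~\ref{lem:raise} to the profiles $(b_k,0_{-k})\le b$. Credibility gives $p_k(b)\le p_k(b_k,0_{-k})$ for every $k$.

Now fix bids $b_k<m_k$ for all $k\ne i,j$. These agents contribute non-negative terms to~\eqref{eq:loss}. On $\{i,j\}$, the mechanism $\M^*$ acts as the optimal two-agent mechanism, while $\M$ satisfies the hypotheses of Lemma~\ref{lem:cap}. The conditional expectation of $\sum_k\varphi_k(x^*_k-x_k)$ is therefore at least $\gamma_{ij}\Lambda(F_i,F_j)$. At all other profiles this sum is non-negative, which proves the bound.

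Each $F_k(m_k)$ is positive because $m_k>0$. Two agents sharing one unit form a competitive instance when $a_i=a_j=0$, so $\Lambda>0$ by Theorems~\ref{thm:main} and~\ref{thm:two}. For $n=2$, the mechanism of Theorem~\ref{thm:two} has non-negative payments and attains the bound.
\end{proof}

\begin{corollary}[Worst case for two agents]\label{cor:ratio}
Let two agents share one divisible unit. Over all independent priors on $[0,\infty)$ with finite positive means, including irregular and discrete ones, the infimum of $\Cred/\OPT$ is $4/5$. Here $\OPT$ is the supremum of revenue over admissible mechanisms.
\end{corollary}

The proof is in Appendix~\ref{app}. It uses only Lemma~\ref{lem:raise} and sequential posted prices.

\section{Evaluation}\label{sec:eval}

We evaluate Theorem~\ref{thm:two} for one shared unit and identical priors. Posted prices here means that the whole unit is offered to the agents in turn, each at its own price. Their best revenue is $\nu+\max_v(v-\nu)\bar F(v)$, where $\nu=R(m)$.

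\paragraph{Uniform values on $[0,1]$.} Here $m=1/2$ and $\psi(v)=v^{-2}$. For $1\ge r_1\ge r_2\ge1/2$, integration gives
\[
W(r)=r_1-r_1^2+r_2+r_1r_2\,(1-r_1-r_2+2\ln r_1).
\]
On this triangle $\partial_1^2W\le-1$ and $\partial_2^2W\le-1$, while
\[
-\partial_1\partial_2W=2r_1+2r_2-3-2\ln r_1\in[0,1].
\]
Since $W$ is symmetric and continuously differentiable, it is concave on the whole square and has a maximiser on the diagonal. Hence
\[
V=\max_{1/2\le r\le1}\bigl(2r-2r^3+2r^2\ln r\bigr)\approx0.4057,\qquad\text{attained at }r\approx0.540 .
\]

\paragraph{Uniform values on $[1,1+\delta]$, with $0<\delta\le1$.} Let $t$ be the lower bid. Myerson's auction collects $t$, and the auction with $r_1=r_2=1$ collects $2-1/t$. So
\[
\OPT-\Cred\le\Ex[(t-1)^2/t]\le\delta^2/6 .
\]
Posted prices lose $\delta/12$. As $\delta\to0$, their loss exceeds the unavoidable loss by an unbounded factor.

\begin{center}
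\begin{tabular}{llll}
\toprule
Prior & Posted prices & $\Cred$ & $\OPT$\\
\midrule
$U[0,1]$ & $25/64\approx0.3906$ & $\approx0.4057$ & $5/12\approx0.4167$\\
$U[1,1+\delta]$ & $1+\delta/4$ & $\ge1+\delta/3-\delta^2/6$ & $1+\delta/3$\\
\bottomrule
\end{tabular}
\end{center}

\section{Discussion}\label{sec:disc}

\subsection{Related Work}

\paragraph{Credibility and shill bids.} The model of safe deviations is due to Akbarpour and Li~\cite{AL}. The competitive condition and the computation in Step~2 of the proof of Theorem~\ref{thm:main} are due to Lov\'en et al.~\cite{L}. Their Corollary~1 bounds the operator's gain in greedy mechanisms, whereas~\eqref{eq:main} applies to all admissible ones.

The monotonicity in Lemma~\ref{lem:raise} is close to the strong shill-proofness of Komo, Kominers and Roughgarden~\cite{KKR}, who prove a trilemma for exactly optimal single-item auctions. Zeng~\cite{Z} observes that a strong form of resistance to seller shills caps a buyer's payment by what the seller could obtain from that buyer alone. He deduces that posted prices are optimal for an indivisible item when the number of bidders is disclosed. Lemma~\ref{lem:cap} starts from a cap of the same kind, but with divisible capacity the optimum is in general not a posted price.

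\paragraph{Clinching with budgets.} Clinching was introduced by Ausubel~\cite{A} and adapted to budgets by Dobzinski, Lavi and Nisan~\cite{DLN}. Definition~\ref{def:auction} extends their two-bidder dynamics to reserves and separate price clocks. Feng and Hartline~\cite{FH} study welfare-optimal DSIC mechanisms for two agents with a given public budget. In our problem the designer chooses the payment caps, and they may vary with the bid. What is new is that the resulting auction is credible and is optimal among credible admissible mechanisms.

\subsection{Limitations}

Our impossibility proofs use exact DSIC, ex post individual rationality and the operator's freedom to withhold capacity. We make no claim when any of these is dropped, or for randomised mechanisms. We do not claim that the constants in~\eqref{eq:main} are tight. The exact optimum is obtained only for two agents. The priors that approach $4/5$ are discrete, so for strictly regular priors that ratio is only a guarantee.

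\subsection{Future Directions}

The main open problem is to compute $\Cred$ for three or more agents. There, Lemma~\ref{lem:raise} constrains a sum of payments, and an explanation may overstate several rivals' bids at once. Two further questions are the worst-case ratio for strictly regular priors, and whether the ratio for one divisible unit falls below $4/5$ with more agents.

\section{Conclusion}\label{sec:concl}

For strictly regular priors and admissible mechanisms, the polymatroidal trilemma holds exactly when fixed quotas are suboptimal. Whenever it holds, it also rules out mechanisms that are sufficiently close to optimal and to credible. For two agents with divisible capacity, credibility costs exactly $\gamma_{12}\Lambda(F_1,F_2)$ in revenue, and the reserve-budget auction achieves this loss.

\appendix
\section{Deferred Proof}\label{app}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
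\emph{The ratio is at least $4/5$.} This direction is the known order-selection prophet inequality for two variables, applied to sequential posted prices (see~\cite{CHMS} for the latter). We include the short argument.

Let $Y_i$ be the positive part of agent $i$'s ironed virtual value, and let $e_i=\Ex Y_i$. Myerson's theorem with ironing~\cite{M}, in its standard quantile form for general priors, gives
\[
\OPT=\Ex\max\{Y_1,Y_2\},\qquad\sup_v\,(v-c)\Pr[b_i\ge v]=\Ex(Y_i-c)^+\quad(c\ge0).
\]
Offering the unit first to $i$ and then to $j$ therefore earns, in the supremum over prices,
\[
\Ex\max\{Y_i,e_j\}=e_1+e_2-\Ex\min\{Y_i,e_j\}.
\]
Reordering the offers so that the higher price comes first cannot lower revenue. The resulting mechanism is admissible. It is credible because a safe outcome sells to at most one willing agent at that agent's price, and the honest outcome already collects the highest such price.

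Put $h=\min_i\Ex\min\{Y_i,e_j\}$, $e=\max\{e_1,e_2\}$ and $B=e_1+e_2-h$. Then $\Cred\ge B\ge e$. Pointwise,
\[
\min\{Y_1,Y_2\}\ge\min\{Y_1,e_2\}\min\{Y_2,e_1\}/e .
\]
By independence,
\[
\OPT\le e_1+e_2-h^2/e=B+h-h^2/e\le B+e/4\le\tfrac54B .
\]

\emph{The ratio approaches $4/5$.} Let $H>1$ and $\varepsilon=1/(2H)$. Agent~$1$ has value $H$ with probability $\varepsilon$ and value $1$ otherwise. Agent~$2$ has value $0$ or $1$ with equal probability.

Consider the following admissible mechanism. If $b_2=0$, sell to agent~$1$ at price $1$. If $b=(H,1)$, sell to agent~$1$ at price $H$. If $b=(1,1)$, sell to agent~$2$ at price $1$. It shows that $\OPT\ge5/4-\varepsilon/2$.

Now let $\M$ be credible and admissible, and put $\xi=x_1(1,0)$. Individual rationality bounds the revenue by $\xi$ at $(1,0)$ and by $1$ at $(1,1)$. When $b_2=0$, type $H$ can secure utility $(H-1)\xi$ by bidding $1$. Together with Lemma~\ref{lem:raise}, this gives
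\[
p_1(H,1)\le p_1(H,0)\le H-(H-1)\xi .
\]
Also $p_2\le b_2$. Hence
\[
\Rev(\M)\le\frac{\xi+1}2+\varepsilon\Bigl(H-(H-1)\xi+\frac12\Bigr)\le1+\frac{3\varepsilon}2 .
\]
Letting $H\to\infty$ completes the proof.
\end{proof}

\end{document}
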